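# Sample PAC-Learnability of Logic Programs beyond the Subterm Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng and Polman showed that programs with a bounded number of clauses and literals are learnable from polynomially many examples, provided that every argument in the body of a clause is a subterm of its head. They asked whether this condition can be dropped. We extend their theorem to programs that may also use a recursively defined part with at most one variable per literal. The clauses of that part may be of any size, may enlarge terms, and may have local variables. We then answer their question for every finite language. The condition can be dropped exactly when the language is monadic or has only polynomially many ground atoms of each size. In every other language, six clauses of at most two literals give exponential Vapnik-Chervonenkis dimension. If there is a function symbol of arity at least two, one fact and one binary clause suffice.

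## 1 Introduction and Preliminaries

How many ground facts must a learner see before it can approximate the least Herbrand model of an unknown logic program? Nienhuys-Cheng and Polman [13] studied this for the class $\mathcal M_{c,l}$ of models of programs with at most $c$ clauses of at most $l$ literals. The terms in these programs may be arbitrarily large, while the number of examples has to be polynomial in the size of the examples. Their main result, Theorem 3 of [13], says that this is achievable if every argument of a body literal is a subterm of an argument of the head. They left open whether the condition can be removed, and they named two obstacles: bodies with larger terms than their heads, and variables that occur only in the body.

We show that both obstacles can be overcome in any self-contained part of a program that has at most one variable per literal (Theorem 9). The resulting class contains that of [13] over every language. Over a monadic language it is the whole of $\mathcal M_{c,l}$. Together with two lower bounds, this tells us exactly for which languages all the classes $\mathcal M_{c,l}$ are polynomial sample learnable (Theorem 12).

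Section 2 defines the new class. Sections 3 to 5 prove that it is learnable, by an argument about repetitions in words. Section 6 contains the lower bounds.

**Basic notions** We fix a finite first order language $\mathcal L$ with at least one constant and at least one predicate of positive arity. It is *monadic* if all its function and predicate symbols have arity at most one. A program is a finite set of definite clauses, and it represents its least Herbrand model. The head counts among the literals of a clause. A variable is *local* if it occurs in the body but not in the head.

The size $\|t\|$ of a term or atom is its number of occurrences of predicate, function, constant and variable symbols. The measures used in [13] give the same notion of learnability. For a class $\mathcal M$ of models, $\mathcal M^{(n)}$ is the set of their restrictions to ground atoms of size at most $n$. Throughout, $c,l\ge1$ and $n\ge 2$, and $\log$ has base 2.

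**Learnability criteria** A learner is given $\varepsilon,\delta,n$. It draws ground atoms of size at most $n$ from an unknown distribution, labelled according to an unknown $M\in\mathcal M$. With probability at least $1-\delta$ it must return a member of $\mathcal M$ whose error is at most $\varepsilon$. The class is *polynomial sample learnable* (PSL) if a number of examples polynomial in $1/\varepsilon$, $1/\delta$ and $n$ is enough.

A set of atoms is *shattered* if each of its subsets is its intersection with some model in the class. The VC-dimension is the largest cardinality of a shattered set. We use the following standard facts [3, 12].

**Lemma 1.** A learner meets the above requirement if it returns any member of $\mathcal M$ consistent with $\lceil\varepsilon^{-1}(\ln|\mathcal M^{(n)}|+\ln\delta^{-1})\rceil$ examples. If the VC-dimension of $\mathcal M^{(n)}$ is not polynomially bounded in $n$, then $\mathcal M$ is not PSL.

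## 2 Layered Programs

**An example** For $k=3$, the following program is the one used in [13] to show where the method of that paper stops:
$$P(s^k(0)).\qquad\qquad P(X)\leftarrow P(s(X)).$$
However large $k$ is, the first clause is needed to derive $P(0)$. So large clauses cannot simply be discarded. Our class will include programs of this kind.

**Definition hereditary and thin literals.** A body literal is *hereditary* if each of its arguments is a subterm of an argument of the head. A literal is *thin* if it contains at most one variable, which may occur any number of times.

**Definition layered program.** A program is *layered* if the predicates can be divided into *lower* and *upper* ones so that:

1. in a clause with a lower head, all literals are thin and lower;
2. in a clause with an upper head, each body literal is hereditary, or else thin and lower.

We call these clauses lower and upper clauses, respectively. The class of models of layered programs with at most $c$ clauses of at most $l$ literals is denoted by $\mathcal K_{c,l}$.

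If all predicates are upper, we obtain the class of Theorem 3 of [13]. If all are lower, we obtain every program whose literals are thin. In particular, $\mathcal K_{c,l}=\mathcal M_{c,l}$ over a monadic language.

*Example.* If $Q$ and $R$ are lower and $P$ is upper, a layered program may contain
$$Q(f(X,g(X)))\leftarrow R(g(g(g(X))),X),\ Q(f(Y,Y)).$$
$$P(f(X,Y),Z)\leftarrow P(Y,Z),\ Q(g(g(X))).$$

*Remark.* The extension yields new models. The model of our first example lies in $\mathcal K_{2,2}$, but for $k\ge c$ it has no program of $c$ clauses with hereditary bodies. Indeed, a non-ground clause that contributes to such a program would have a head $P(s^j(X))$ and body literals $P(s^i(X))$ with $i<j$ and $i\le k$. Every such clause is false in the model, and $c$ ground clauses derive at most $c$ atoms.

**Local variables** These are easily removed from a layered program.

**Lemma 2.** Every $M\in\mathcal K_{c,l}$ is represented by a layered program, within the same bounds $c$ and $l$, that has neither local variables nor ground body literals.

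*Proof.* Consider a group of body literals of one clause, consisting of either a single ground literal or all literals that contain a given local variable. A literal with a local variable is not hereditary, so it is thin. Hence the group shares no variable with the rest of the clause.

If no ground instance of the group is true in $M$, the clause is used in no derivation, and we delete it. Otherwise we delete the group. The shortened clause is true in $M$ and implies the original clause, so the least model is again unchanged. Repeating this proves the lemma. $\square$

**The remaining difficulty** Lower clauses will be translated into rules that rewrite the right end of a word. To summarize a word, we cut it and record the outcome of each rule application that crosses the cut. If only $O(\log n)$ outcomes matter, there are polynomially many summaries. However, a long rule can cross a repetition in linearly many ways. We therefore need a cut with few repetitions in front of it, such that the part behind it has only polynomially many possibilities.

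## 3 How to Cut a Word

**Notations** For a finite or two-sided infinite word $x$, let $x(i,j]$ be the factor at positions $i+1,\dots,j$. A nonempty word is *primitive* if it is not a power of a shorter word. Its *conjugates* are its cyclic rotations. The $p$ rotations of a primitive word of length $p$ are primitive and distinct. We use the theorem of Fine and Wilf [7] in the following form.

> **(FW)** Let $v,w$ be primitive. If a word of length at least $|v|+|w|$ is a factor both of a power of $v$ and of a power of $w$, then $v$ and $w$ are conjugate.

**Definition calm word.** A primitive word $w$ is *calm* if no word ends both in $w^4$ and in some $v^5$ with $0<|v|<|w|$.

**Lemma 3.** Every primitive word $w$ has a calm conjugate.

*Proof.* We use induction on $p=|w|$. Let $\beta=\cdots www\cdots$. It suffices to find a position $t$ of $\beta$ at which no $v^5$ ends with $v$ primitive and $|v|<p$. To see this, put $w'=\beta(t-p,t]$, and suppose that a word ends in both $(w')^4$ and $v^5$, where $0<|v|<p$. We may take $v$ primitive. By (FW), the shorter of these two powers has length below $2p$. It must therefore be $v^5$, which then ends at $t$ in $\beta$.

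If $\beta$ has no such factor $v^5$, any $t$ will do. Otherwise choose one with $q=|v|<p$ maximal, and extend it to the left as far as period $q$ persists. By (FW) the extension is finite, say $\beta(a,b]$, and $b-a\ge5q$. By induction $v$ has a calm conjugate. Its fourth power ends at some $t$ with $a+4q\le t<a+5q$.

Consider a primitive word shorter than $p$ whose fifth power ends at $t$. Its length is not below $q$, by calmness. It is not $q$, by the choice of $a$. It is not above $q$, by maximality. So there is no such word. $\square$

Fix one calm word in each conjugacy class of primitive words, and call it *standard*. A pair $(t,p)$ is an *anchor* of $x$ if $x(t-4p,t]=w^4$ for a standard word $w$ of length $p$.

**Lemma 4.** If $(t,p)$ and $(t',p')$ are different anchors of one word and $2^j\le p,p'<2^{j+1}$, then $|t-t'|\ge2^j$.

*Proof.* Suppose that $0\le t'-t<2^j$. The two fourth powers overlap in $\min(4p,\,4p'-(t'-t))\ge p+p'$ letters. By (FW) their standard words are conjugate, and hence equal. This word equals its own rotation by $t'-t<p$ places, so $t=t'$. The anchors thus coincide. $\square$

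**Active words** For the rest of this section, fix $n$ and a set $W$ of at most $N$ words, of arbitrary lengths. Let $R$ be the set of primitive words of length at most $n$ that are conjugate to a prefix of a word in $W$. Then $|R|\le Nn^2$, and $R$ is closed under conjugacy. We call $w$ *active at $y$* if $w\in R$ and $y$ ends in $w^5$.

**Lemma 5.** There is a set $Z$ of at most $1+Nn^8$ words such that every word $x$ of length at most $n$ can be written $x=yz$, with $z\in Z$, in such a way that either

(a) no word is active at $y$, or

(b) exactly one word $w$ is active at $y$, and neither of $w,z$ is a prefix of the other.

*Proof.* Put $m=|x|$, and say "active at $t$" for "active at $x(0,t]$". If nothing is active at $m$, take $z$ empty. Otherwise we construct anchors $(t_1,p_1),\dots,(t_d,p_d)$ of $x$, with standard words $w_1,\dots,w_d\in R$.

*The construction.* Let $p_1$ be the greatest length of a word active at $m$. Let $x(a,m]$ be the longest suffix of period $p_1$. Since $m-a\ge5p_1$, there is an anchor $(t_1,p_1)$ with
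$$a+4p_1\le t_1<a+5p_1.$$

Suppose $(t_i,p_i)$ has been chosen. If no word longer than $p_i$ is active at $t_i$, stop and put $d=i$. Otherwise let $p_{i+1}>p_i$ be the length of such a word. Let $b_{i+1}\ge t_i$ be maximal such that $x(t_i-5p_{i+1},b_{i+1}]$ has period $p_{i+1}$. Then $b_{i+1}<m$, since otherwise a word longer than $p_1$ would be active at $m$. Within this factor, choose an anchor $(t_{i+1},p_{i+1})$ with
$$b_{i+1}-p_{i+1}<t_{i+1}\le b_{i+1}.$$
The periods increase, so the construction stops.

Put $y=x(0,t_d]$ and $z=x(t_d,m]$. By calmness and the stopping rule, only $w_d$ can be active at $y$. If $d=1$ it is not active, because $t_1<a+5p_1$. If $d>1$, the period $p_d$ breaks at position $b_d+1\le\min(m,t_d+p_d)$, so $z$ and $w_d$ differ in some letter. Thus (a) or (b) holds. It remains to count the words $z$ that arise.

*Consecutive anchors.* Let $\beta_i$ be the two-sided infinite word of period $p_i$ with $\beta_i(t_i-p_i,t_i]=w_i$. The word $x$ agrees with $\beta_1$ on $(a,m]$, and with $\beta_{i+1}$ on $(t_i-5p_{i+1},b_{i+1}]$. We claim that for $i<d$:

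1. $x$ agrees with $\beta_{i+1}$ between $t_i$ and $t_{i+1}$;
2. $\beta_{i+1}(t_i-4p_i,t_i]=w_i^4$, and $p_{i+1}>3p_i$;
3. $|t_{i+1}-t_i|<2p_{i+1}$.

Claim 1 and the first part of claim 2 follow from the interval of agreement. Then (FW) gives $4p_i<p_i+p_{i+1}$, which is the second part.

For claim 3, the construction gives $t_{i+1}>t_i-p_{i+1}$. Summing these inequalities over the earlier steps and using claim 2, we get
$$t_i\ge t_1-(p_2+\dots+p_i)>t_1-p_{i+1}/2.$$
If $t_{i+1}\ge t_1+p_{i+1}$, the $p_1+p_{i+1}$ letters ending at $t_{i+1}$ would lie both in $x(a,m]$ and in $w_{i+1}^4$, contrary to (FW). Hence $t_{i+1}<t_1+p_{i+1}<t_i+\frac32p_{i+1}$, and claim 3 follows.

*The count.* Measure all positions relative to $t_d$, and put $j_i=\lfloor\log p_i\rfloor$. Since $5p_i\le n$ and $p_{i+1}>3p_i$, the $j_i$ form a strictly increasing sequence in $\{0,\dots,\lfloor\log n\rfloor-1\}$. There are at most $n$ such sequences, and $d\le\log n$. There are at most $Nn^2$ choices for $w_d$, which determines $\beta_d$.

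Suppose $\beta_{i+1}$ and $t_{i+1}$ are known. By claims 2 and 3, $(t_i,p_i)$ is an anchor of $\beta_{i+1}$ lying in a known open interval of length $4p_{i+1}<8\cdot2^{j_{i+1}}$. By Lemma 4 there are at most $8\cdot2^{j_{i+1}-j_i}$ choices for it, and each determines $\beta_i$. The product of these bounds telescopes:
$$\prod_{i<d}8\cdot2^{j_{i+1}-j_i}\le8^d2^{j_d}\le n^4.$$

Finally, there are at most $n$ choices for $|z|$. The intervals between consecutive members of $t_d,\dots,t_1,m$ cover $(t_d,m]$, and on each of them $x$ agrees with a known $\beta_i$. So these choices determine $z$. Their number is at most $n\cdot Nn^2\cdot n^4\cdot n=Nn^8$. $\square$

The next lemma describes the ways in which a word of $W$ can cross a cut.

**Lemma 6.** Let $|y|\le n$ and $u\in W$. Consider the nonempty prefixes $s$ of $u$ that are suffixes of $y$. With at most $1+4\log n$ exceptions, each has the following property: there is a word $w$ active at $y$ such that $|s|>|w|$ and $sw$ is a prefix of $u$.

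*Proof.* List these prefixes by increasing length as $s_1,\dots,s_k$. Set aside $s_k$ and every $s_i$ with $|s_{i+1}|>\frac54|s_i|$. This sets aside at most $1+\log_{5/4}n\le1+4\log n$ of them.

For any other $s_i$, write $s_{i+1}=s_iv$, where $4|v|\le|s_i|$. Since $s_i$ is also a suffix of $s_{i+1}$, the latter has period $|v|$. Let $w$ be the primitive word of which $v$ is a power. Then $s_{i+1}$ is a suffix of a power of $w$, of length at least $5|w|$. Hence $u$ begins with a conjugate of $w$, and $y$ ends in $w^5$. So $w$ is active at $y$. Moreover $|s_i|>|w|$, and $s_iw$ is a prefix of $u$. $\square$

## 4 The Types of Small Terms

Let $T$ be a layered program as in Lemma 2, with least model $M$, and put $N=cl$. In this section the constants in $O(\cdot)$ depend only on $N$.

**Contexts** We treat predicate symbols as additional function symbols, and write $G$ for the set of ground terms over the combined signature. A *context* is a term over that signature whose set of variables is exactly $\{X\}$.

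For a term $g$ and a context $\alpha$, let $g\alpha$ be the result of substituting $g$ for $X$ in $\alpha$. This product is associative, and $g\mapsto g\alpha$ is injective. We have $\|g\alpha\|\ge\|\alpha\|$, and $\|g\alpha\|>\|g\|$ unless $\alpha=X$.

**Lemma 7.** Given at most $N$ contexts, there is a set $\Sigma$ of at most $N$ contexts other than $X$ such that each given context is a product of members of $\Sigma$, and any two different members of $\Sigma$ have at most one common ground instance.

*Proof.* Start with the given contexts other than $X$. As long as the set has different members $\alpha,\beta$ with $\beta=\gamma\alpha$ for a context $\gamma$, replace $\beta$ by $\gamma$. The total size decreases, so we reach a set $\Sigma$ with no such pair. It still generates the given contexts.

Suppose that different $\alpha,\beta\in\Sigma$ have two different common instances, $g\alpha=h\beta$ and $g'\alpha=h'\beta$. Follow the path from the root to an occurrence of $X$ in $\alpha$. If $\beta$ has $X$ somewhere on this path, then $\alpha$ has a context at that place. If not, the whole path exists in $\beta$, and the subterm of $\beta$ at its end is a context, because $g\ne g'$.

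So at some place one of $\alpha,\beta$ has $X$ and the other has a context $\gamma$. By symmetry we may assume that $g=h\gamma$ and $g'=h'\gamma$. Then $\gamma\alpha$ and $\beta$ take equal values at both $h$ and $h'$, and $h\neq h'$.

However, two different contexts take equal values at no more than one ground term. If they agree at $h$, then at a topmost place where their symbols differ, one has $X$ and the other has a term $\tau\ne X$. By size, $\tau$ cannot contain $X$, so $h=\tau$. We conclude that $\beta=\gamma\alpha$, a contradiction. $\square$

**Rules on words** Take the non-ground literals of the lower clauses and the non-hereditary body literals of the upper clauses. After renaming their variables to $X$, these are at most $N$ contexts. Apply Lemma 7, fix for each of these literals a word over $\Sigma$ whose product it is, and let $W$ be the set of these words.

Each lower clause is now a ground fact or a *rule* $u\leftarrow v_1,\dots,v_k$, with $k\ge0$ and $u,v_i\in W$. Let $M_0$ be the least subset of $G$ that contains the lower ground facts and, for every rule and every $h\in G$, contains $hu$ whenever it contains all the $hv_i$.

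If $hu$ is a ground atom of $\mathcal L$, then $h$ is a ground term of $\mathcal L$ and the $hv_i$ are ground atoms of $\mathcal L$. Hence $M_0$ and $M$ agree on lower ground atoms.

**Definition type.** The *type* of $g\in G$ is $\operatorname{tp}(g)=\{x\in\Sigma^*\mid gx\in M_0\}$.

A *parent* of $g$ is a pair $(h,\alpha)$ with $\alpha\in\Sigma$ and $g=h\alpha$.

**Proposition 8.** The terms in $G$ of size at most $n$ have $O(n^{4N+11})$ different types. Moreover, there is a set $E$ of $O(n^2)$ such terms outside which all parentless terms of size at most $n$ have the same type.

*Proof.* Call a term *special* if it is a lower ground fact or has more than one parent. Different parents of a term have different letters. So every term has at most $N$ parents, and by Lemma 7 there are at most $N+\binom N2\le N^2$ special terms.

*The set $E$.* Call $h$ an *ancestor* if $hx$ is special for some word $x$. Suppose $h$ is an ancestor that is not special, and take a shortest such word, $x=x'\alpha$. There are at most $N^3$ possibilities for $(hx',\alpha)$. From $hx'$ we reach $h$ by repeatedly passing to a unique parent. Sizes strictly decrease along this chain, so it contains at most $n$ terms of size at most $n$. Hence there are $O(n)$ ancestors of size at most $n$.

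Let $E$ consist of the terms $hs$ of size at most $n$ in which $h$ is an ancestor and $s$ is empty or a prefix of a word in $W$. Necessarily $|s|<n$, so $|E|=O(n^2)$.

*Cutting a term.* Let $\|g\|\le n$. Starting from $g$, pass to the parent as long as the current term has one and is not special. This gives $g=\rho x$ with $|x|<n$, where $\rho$ is special or parentless, and $\rho x'$ has a unique parent for every nonempty prefix $x'$ of $x$.

Write $x=yz$ by Lemma 5, and put $e=\rho y$. If $e\in E$, then $g=ez$ is one of $O(n^{10})$ terms. From now on assume $e\notin E$. In particular, no term $ex'$ with $x'\in\Sigma^*$ is special.

We claim that whenever $ex'=hu$, with $h\in G$ and $u\in W$, one of the following holds:

(i) $x'=x''u$ and $h=ex''$ for some word $x''$;

(ii) $u=sx'$ for some nonempty suffix $s$ of $y$.

To see this, use uniqueness of parents to cancel letters from the right in $\rho yx'=hu$. If $|u|\le|x'|$ we obtain (i), and if $|x'|<|u|\le|yx'|$ we obtain (ii). Otherwise $u=s'yx'$ and $\rho=hs'$, with $s'$ nonempty. Then $\rho$ has a parent, so it is special and $h$ is an ancestor. This gives $e=hs'y\in E$, contrary to our assumption.

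*The boundary.* In case (a) of Lemma 5 let $U=\Sigma^*$. In case (b) let $U$ be the set of words that do not begin with the active word $w$. In both cases $U$ is closed under prefixes and contains $z\Sigma^*$. Let $B$ be the set of those $x'\in U$ for which some rule $u\leftarrow v_1,\dots,v_k$ satisfies one of the following:

(B1) $u=sx'$ for a nonempty suffix $s$ of $y$;

(B2) $x'=x''u$ and $x''v_i\notin U$, for some $x''$ and $i$.

In (B1), $x'$ does not begin with a word active at $y$. So $s$ is one of the exceptions that Lemma 6 allows for $u$.

Condition (B2) can hold only in case (b). There $x''\in U$, while $x''v_i$ begins with $w$. Hence $w=x''s$ for a nonempty prefix $s$ of $v_i$. This $s$ is a suffix of $y$ with $|s|\le|w|$, so it is one of the exceptions for $v_i$.

In either case, $x'$ is determined by $s$ and by the occurrence of the literal in $T$. Therefore
$$|B|\le N(1+4\log n).$$
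Furthermore, $B$ is determined by $U$ and by the longest suffix $s^*$ of $y$ that is empty or a prefix of a word in $W$.

*Recovering the type.* Let $F$ be the least subset of $U$ that contains $\operatorname{tp}(e)\cap B$ and has the following closure property: if $u\leftarrow v_1,\dots,v_k$ is a rule, $x''u\in U$, and all $x''v_i$ lie in $F$, then $x''u\in F$. We claim that
$$F=\operatorname{tp}(e)\cap U.$$

The right side has both defining properties, so it contains $F$. Conversely, let $x'\in U$ and $ex'\in M_0$. We use induction on the height of a derivation of $ex'$. Since $ex'$ is not special, the last step applies a rule: $ex'=hu$, with premises $hv_i$.

If (ii) holds, then $x'\in B$, so $x'\in F$. The same is true if (i) holds and some $x''v_i$ lies outside $U$. In the remaining case the premises are the terms $ex''v_i$, with all $x''v_i\in U$. These words lie in $F$ by induction, and hence $x'=x''u\in F$. This proves the claim.

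Since $z\Sigma^*\subseteq U$, we have $\operatorname{tp}(g)=\{x'\mid zx'\in F\}$. So the type of $g$ is determined by $z$, by $w$ or its absence, by $s^*$, and by a subset of $B$. The number of possibilities is
$$O(n^8)\cdot O(n^2)\cdot O(n)\cdot2^Nn^{4N}=O(n^{4N+11}).$$

Finally, let $g\notin E$ be parentless. Then $x$ is empty, $U=\Sigma^*$ and $B=\emptyset$. So $\operatorname{tp}(g)=F$ does not depend on $g$. $\square$

## 5 A Larger Learnable Class

We can now count restrictions of models. Each restriction will be described by a table of types together with the small upper clauses.

**Theorem 9.** For every finite language $\mathcal L$ and all $c,l$, the class $\mathcal K_{c,l}$ is PSL. More precisely,
$$\log|\mathcal K_{c,l}^{(n)}|=O(n^{4cl+12}),$$
where the constant depends only on $\mathcal L$, $c$ and $l$.

*Proof.* Let $A$ be the greatest arity of a predicate, and put $n'=An+1$. Call a ground atom *small* if each of its arguments has size at most $n$. Every ground atom of size at most $n$ is small, and every small atom has size at most $n'$.

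Let $M\in\mathcal K_{c,l}$, and take $T$, $N$, $\Sigma$ and $M_0$ as in Section 4. Apply Proposition 8 with $n'$ in place of $n$. Number the types of terms of size at most $n'$ from $1$ to $r$, where $r=O(n^{4N+11})$. We record the following data:

1. the members of $\Sigma$ of size at most $n'$;
2. the terms of $E$ with their type numbers, and the common type number of the parentless terms of size at most $n'$ outside $E$, if there are any;
3. a table that gives the type number of $g\alpha$ from that of $g$ and from $\alpha\in\Sigma$, whenever $\|g\alpha\|\le n'$;
4. the set of lower predicates, and the numbers of the types that contain the empty word;
5. the upper clauses whose head arguments have size at most $n$. In these, each non-hereditary body literal is replaced by its variable and the set of numbers of the types that contain its word.

The table in item 3 is well defined, because $\operatorname{tp}(g\alpha)=\{x\mid\alpha x\in\operatorname{tp}(g)\}$. The heads and hereditary literals in item 5 have size at most $n'$. So the whole record takes $O(n^3+r\log r)=O(n^{4N+12})$ bits. We show that it determines the small atoms of $M$.

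Item 1 determines the parents of every term of size at most $n'$. By induction on size, items 2 and 3 then give the type number of each such term. Item 4 tells us which of these terms belong to $M_0$, and thus which small lower atoms belong to $M$.

Now consider a ground instance of an upper clause with a small head. The clause is recorded in item 5, and the hereditary body literals of the instance are small. There are no local variables, so every variable has a value of size at most $n$. The truth of each non-hereditary literal can therefore be read from the type number of the value of its variable.

Consequently, the record tells us which of these instances have all their lower literals true, and what their upper literals are. Those upper literals are all small. By induction on derivations, the small upper atoms of $M$ form the least set closed under these instances.

Different members of $\mathcal K_{c,l}^{(n)}$ thus have different records, which proves the bound. Lemma 1 gives PSL. $\square$

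*Remark.* The proof needs $N$ to bound only the number of literals that occur in lower clauses or are non-hereditary body literals. A head with arguments of size at most $n$ admits $O(n^A)$ hereditary literals. So a recorded head and its hereditary literals take $O(n^A\log n)$ bits, however long the body is. For fixed $N$ we therefore obtain the bound $O(n^{4N+12}+c\,n^A\log n)$, with no restriction on $l$.

**An algorithm** As in [13], we can use Shapiro's enumeration method [16]: list the programs of the class and return the first one consistent with the sample. This is effective. Seidl and Verma [15, Theorem 2] prove that satisfiability is decidable for finite sets of clauses with at most one variable each. A clause with thin literals is a disjunction of variable-disjoint clauses of that kind, and we can try each disjunct in turn. Hence we can decide whether a conjunction of thin lower literals has a true instance. The small upper atoms are then found by a finite fixpoint computation.

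## 6 Sample Learnability without Restrictions

We now turn to the full classes $\mathcal M_{c,l}$. Let $0$ be a constant of $\mathcal L$. When a symbol is written with fewer arguments than its arity, the remaining arguments are $0$.

**Branching function symbols** In the first construction, a fact selects a leaf of a large tree by unification. That leaf supplies the next fact, which selects another leaf, and so on.

**Proposition 10.** If $\mathcal L$ has a function symbol $f$ of arity at least two, then $\mathcal M_{2,2}^{(n)}$ has VC-dimension $2^{\Omega(n)}$.

*Proof.* Let $P$ have positive arity, and let $m\ge1$. For words $w$ over $\{1,2\}$, with $\lambda$ the empty word, define
$$\pi_\lambda=X,\qquad\pi_{1w}=f(\pi_w,X_{|w|}),\qquad\pi_{2w}=f(X_{|w|},\pi_w).$$
No variable is repeated in $\pi_w$, and $X$ lies at the end of the path $w$. For $|w|=m$, put $q_w=f(\pi_w,X)$. A ground term $f(t,t')$ is an instance of $q_w$ exactly when $t$ is an instance of $\pi_w$ and its subterm at $w$ is $t'$.

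Let $\alpha_w$ be the instance of $P(q_w)$ in which $X=f(0,0)$ and all $X_i=0$. It has size $O(m)$. In the corresponding instance of $\pi_w$, the only path of length $m$ that leads to $f(0,0)$ is $w$. So $\alpha_w$ is an instance of $P(q_{w'})$ only for $w'=w$. We show that these $2^m$ atoms are shattered.

The empty program gives the empty subset. For a nonempty set $S=\{w_1,\dots,w_k\}\subseteq\{1,2\}^m$, put $w_{k+1}=w_1$. Take the complete binary tree of depth $m$ built from $f$. Place $q_{w_{i+1}}$ at leaf $w_i$ for each $i\le k$, and $0$ at all other leaves. Call the resulting term $\tau$, and consider the program
$$P(q_{w_1}).\qquad\qquad P(Y)\leftarrow P(f(\tau,Y)).$$

Let $I$ be the set of all ground instances of the atoms $P(q_{w_i})$. If $f(\tau\theta,Y\theta)$ is an instance of $q_{w_i}$, then $Y\theta=q_{w_{i+1}}\theta$. So $I$ is a model of the program.

Conversely, $f(\tau\theta,q_{w_{i+1}}\theta)$ is an instance of $q_{w_i}$ for every ground substitution $\theta$. By induction on $i$, all of $I$ is derivable. Thus $I$ is the least model, and it contains $\alpha_w$ exactly when $w\in S$. $\square$

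**Predicates with two arguments** If all function symbols are unary, a second argument can be used to scan a stored list. We omit the parentheses of unary symbols, so that $abX$ stands for $a(b(X))$.

**Proposition 11.** If $\mathcal L$ has two unary function symbols $a,b$ and a predicate $P$ of arity at least two, then $\mathcal M_{6,2}^{(n)}$ has VC-dimension $2^{\Omega(n)}$.

*Proof.* Let $D=bba\{aa,ba\}^m$. For $S\subseteq D$, let $v$ be the concatenation of the words in $S$. The factor $bb$ occurs in $v$ only at the beginnings of these words, and all words of $D$ have the same length. Hence $x\in D$ is a factor of $v$ exactly when $x\in S$. Consider the program

1. $P(bbX,0)\leftarrow P(bbX,v0).$
2. $P(bbX,aY)\leftarrow P(bbX,Y).$
3. $P(bbX,bY)\leftarrow P(bbX,Y).$
4. $P(aX,aY)\leftarrow P(X,Y).$
5. $P(bX,bY)\leftarrow P(X,Y).$
6. $P(0,Y).$

Start from the goal $P(x0,0)$, where $x\in D$. Clauses 1 to 3 lead to exactly the goals $P(x0,y0)$ in which $y$ is a suffix of $v$. The only other applicable clause is clause 5. Once it has been used, clauses 1 to 3 never apply again, because no proper suffix of $x$ begins with $bb$. Clauses 4 to 6 derive $P(x0,y0)$ exactly when $x$ is a prefix of $y$.

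So $P(x0,0)$ is derivable exactly when $x\in S$. This shatters $2^m$ atoms of size $O(m)$. $\square$

*Remark.* This program has no local variables, and its only non-hereditary body literal is thin. So Theorem 9 would fail if non-hereditary thin literals were allowed to have upper predicates. Every literal of the program has at most two variables. So the theorem would also fail if thin literals were allowed a second variable.

We can now answer the question of [13] for every language.

**Theorem 12.** The classes $\mathcal M_{c,l}$ over $\mathcal L$ are PSL for all $c,l$ if and only if

1. $\mathcal L$ is monadic, or
2. $\mathcal L$ has at most one unary function symbol and none of higher arity.

For every other language, $\mathcal M_{c,l}^{(n)}$ has VC-dimension $2^{\Theta(n)}$ whenever $c\ge6$ and $l\ge2$. If $\mathcal L$ has a function symbol of arity at least two, then $\mathcal M_{c,l}$ is PSL if and only if $c=1$ or $l=1$.

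*Proof.* In case 1, $\mathcal M_{c,l}=\mathcal K_{c,l}$, and Theorem 9 applies. In case 2 there are only polynomially many ground atoms of size at most $n$, so Lemma 1 applies directly.

If neither case holds, then Proposition 10 or Proposition 11 applies, and Lemma 1 rules out PSL. The VC-dimension is at most $2^{O(n)}$, since that bounds the number of ground atoms of size at most $n$.

For the last assertion, Proposition 10 covers $c,l\ge2$. If $l=1$, the program consists of facts. If $c=1$, it is a fact or has an empty least model. In both cases its model belongs to $\mathcal K_{c,l}$. $\square$

## 7 Conclusions

Polynomial sample learnability does not require small atoms to be derived from small clauses. A bounded number of clauses with a bounded number of thin literals can distinguish only polynomially many types of small terms, whatever the size of the clauses. This extends the theorem of [13] to layered programs, and removes its subterm condition entirely over monadic languages. Apart from languages with polynomially many ground atoms, these are the only languages in which the condition can be removed for all $c$ and $l$.

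**Open Problems** We have not optimized the exponent $4cl+12$. When all body literals are hereditary, the counting in [13] gives the much smaller bound $O(n\log n)$. We have not determined whether the exponent for layered programs must grow with $c$ and $l$.

Theorem 12 also leaves the cases $2\le c\le5$, $l\ge2$ open for languages that have only unary function symbols, at least two of them, and a predicate of arity at least two. All our results concern the number of examples, and we make no claim about polynomial running time.

## 8 Related Work

In [11], Miyano, Shinohara and Shinohara prove polynomial time learnability for restricted elementary formal systems, which are logic programs over strings. Their condition is the string counterpart of the subterm condition, and the word *hereditary* is theirs. The treatment of hereditary literals in the proof of Theorem 9 follows [13].

In [1], Arias and Khardon relate the VC-dimension of first order Horn expressions to the numbers of clauses, literals and distinct terms. The last of these parameters is unbounded in our classes, and only the size of the examples is limited. In [17], Tiwari and others count the least models generated by certain finite templates of function-free clauses, and derive learning bounds from these counts.

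In [9], Krishna Rao and Sattar learn a class of programs with local variables, in the model of exact learning from entailment. In [5], Cohen proves that several classes of recursive programs are hard to learn under cryptographic assumptions. Propositions 10 and 11 need no assumption and apply to learners with unlimited time.

In [6], Devienne and others prove undecidability results for programs with one fact, one binary clause and one goal. Proposition 10 uses programs of the same shape, but with small ground goals. Storing a finite set in one large term, as both our lower bounds do, is a familiar device.

In [15], Seidl and Verma decompose one-variable terms into indecomposable factors, and show that different factors have only ground unifiers. Lemma 7 is a variant of that idea, arranged so that the number of factors is bounded by the number of literals. Monadic programs correspond to alternating pushdown systems, whose reachability sets are regular [4]. The automata obtained in that way depend on the lengths of the rules, whereas the bound in Proposition 8 does not.

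Several tools in Section 3 come from combinatorics on words. Lemma 3 is in the spirit of the results on local and global periodicity in [10]. Lemma 6 rests on the classical structure of the overlaps of a word with itself [8]. Grouping repetitions by the scale of their period, and marking them by a fixed conjugate, are techniques from the counting of runs [14, 2]. To our knowledge, Lemma 5, the bound on the number of types, and their consequences for learnability are new.
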